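\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\newcommand{\hR}{\widehat R}
\newcommand{\hr}{\widehat\rho}
\newcommand{\hth}{\widehat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Instance Optimality of Adversarial Training in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training is the standard way to fit a model that must withstand perturbed inputs. For Gaussian linear regression, Xing, Song and Cheng proved that gradient descent with a smoothed $\mathcal L_2$ attack approaches the minimal adversarial risk $R^*$ when $d=o(\sqrt n/\log n)$. We analyze the unsmoothed algorithm for every attack norm and every instance of the model. In low dimension, its last iterate attains excess risk $O(R^*d/n)$ with a universal constant. Thus $d=o(n)$ suffices for consistency, and it is necessary in the worst case. In any dimension, we bound the excess risk through the Gaussian width of the sublevel sets of the risk. We then prove a converse at every instance: for $d\le n$, no estimator improves on this bound throughout a neighborhood of radius $\sqrt{d/n}$, except by a universal factor in the sample size. Consequences include a dimension-free rate for $\mathcal L_2$ attacks and a sparse rate, without a penalty or a logarithmic factor, for $\mathcal L_\infty$ attacks.
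\end{abstract}

\section{INTRODUCTION}

A small, deliberate change to the input can ruin the prediction of an otherwise accurate model \citep{szegedy}. The most common defense, adversarial training, fits the model to attacked copies of the data \citep{madry}. This paper asks how many samples the method needs, and whether another method could do with far fewer.

Fix a norm $\|\cdot\|_\circ$ on $\mathbb R^d$ and an attack strength $\epsilon>0$. For a model $f_\theta$ and i.i.d.\ data $(x_i,y_i)_{i\le n}$, the population and empirical adversarial risks are
\[
R(\theta)=\E\max_{\|z\|_\circ\le\epsilon}(f_\theta(x+z)-y)^2,\qquad
\hR(\theta)=\frac1n\sum_{i=1}^n\max_{\|z\|_\circ\le\epsilon}(f_\theta(x_i+z)-y_i)^2 .
\]
Algorithm~\ref{alg} alternates between attacking the data and taking a gradient step. Ties in the attack may be broken arbitrarily, and our bounds hold for all such choices simultaneously.

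\begin{algorithm}[ht]
\caption{Adversarial Training with Exact Attacks}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} the sample, a starting point $\theta^{(0)}$, a step size $\eta>0$, a horizon $T\ge1$.
\FOR{$k=0$ {\bfseries to} $T-1$}
\STATE For each $i$, let $\widetilde x_i$ maximize $(f_{\theta^{(k)}}(\widetilde x)-y_i)^2$ over $\|\widetilde x-x_i\|_\circ\le\epsilon$.
\STATE Set $\theta^{(k+1)}=\theta^{(k)}-\eta g_k$, where $g_k$ is the gradient of $\frac1n\sum_i(f_\theta(\widetilde x_i)-y_i)^2$ at $\theta^{(k)}$.
\ENDFOR
\STATE {\bfseries Output:} $\theta^{(T)}$.
\end{algorithmic}
\end{algorithm}

Three lines of research bear on this question. The first concerns the training algorithm. Our starting point is the main theorem of \citet{xsc}, which treats linear regression with a well-conditioned Gaussian design and a fixed $\mathcal L_2$ attack. After smoothing the attack, they obtain consistency when $d\log n/\sqrt n\to0$. They later studied the effect of non-differentiability on stability \citep{xscstab} and a phase transition in the attack strength \citep{xscphase}. \citet{sabelli} derives the high-dimensional dynamics of one-pass stochastic gradient descent under $\mathcal L_2$ attacks.

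The second line sets optimization aside. \citet{jsh} compute limiting risks for isotropic data when $d/n$ converges to a constant. \citet{xzc} show that a two-stage estimator has squared estimation error of order $d/n$, and give a worst-case lower bound, for $\mathcal L_2$ attacks and well-conditioned designs. \citet{ds} describe the optimal risk for general norms up to constant factors. \citet{ribeiro} and \citet{xiehuo} use a small attack as a regularizer and bound the clean prediction error.

The third line is the general theory of convex learning. Rates of order $d/n$ are known for exp-concave losses on bounded domains \citep{koren,puchkin}. Localization to sublevel sets and localized Gaussian widths are standard tools \citep{kolt,chatterjee,zhou}. Convex least squares estimators are admissible up to constants \citep{chatterjee,cgz}, and local minimax benchmarks are developed by \citet{cailow}, \citet{zhu} and \citet{yangyuan}.

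We make three contributions.

First, we strengthen the theorem of \citet{xsc}. Smoothing is unnecessary, the attack norm and the covariance are arbitrary, and the requirement on the dimension becomes $n\ge Cd$. The last iterate attains excess risk $O(R^*d/n)$. At well-conditioned $\mathcal L_2$ instances, $O(\log(n/d))$ steps suffice (Section~\ref{sec:low}).

Second, we show that adversarial training is optimal instance by instance. A single quantity bounds its excess risk from above and the local minimax excess risk from below, with a universal factor between the two sample sizes. The result is non-asymptotic and covers instances where the risk is not differentiable at its minimizer. We know of no earlier result of this kind for adversarial training (Section~\ref{sec:high}).

Third, we evaluate this quantity in several cases. Some of them show that unpenalized adversarial training can attain a fast rate when $d\gg n$ (Sections~\ref{sec:explicit} and~\ref{sec:linf}).

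Throughout, the data follow
\begin{equation}\label{eq:model}
y=\theta_0^\top x+\sigma\varepsilon,\qquad x\sim N(0,\Sigma),\quad \varepsilon\sim N(0,1)\text{ independent of }x,
\end{equation}
where $\Sigma\succ0$, $\sigma\ge0$ and $v^2:=\E y^2>0$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_M^2=u^\top Mu$. The letters $c,C,C'$ denote positive universal constants that may change between occurrences. In particular, they do not depend on the attack norm or on $(\epsilon,\Sigma,\theta_0,\sigma)$.

\section{LOW DIMENSIONAL RATES}\label{sec:low}

\subsection{Linear regression model}

Let $f_\theta(x)=\theta^\top x$ and $c_0=\sqrt{2/\pi}$. Define
\[
\tau(\theta)=\sqrt{\|\theta-\theta_0\|_\Sigma^2+\sigma^2},\qquad
q(\theta)=\max_{\|z\|_\circ\le\epsilon}z^\top\theta,\qquad
\Phi(\tau,q)=\sqrt{\tau^2+2c_0\tau q+q^2}.
\]
The attacked loss equals $(|y-x^\top\theta|+q(\theta))^2$, so
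\[
\rho(\theta):=\sqrt{R(\theta)}=\Phi(\tau(\theta),q(\theta)).
\]
Let $\theta^*$ minimize $R$, and let $R^*,\rho^*,\tau^*,q^*$ be the values at $\theta^*$. Then $0<R^*\le R(0)=v^2$. Put $\kappa=\rho^*/\min(\tau^*,q^*)\in[1,\infty]$.

\begin{prop}\label{prop:geo}
The function $\rho$ is convex, and $R(\theta)-R^*\ge\frac15\|\theta-\theta^*\|_\Sigma^2$ for all $\theta$. Under the $\mathcal L_2$ attack, with $M=\Sigma+\epsilon^2I$,
\[
\tfrac15\|\theta-\theta^*\|_M^2\le R(\theta)-R^*\le3\kappa\|\theta-\theta^*\|_M^2,
\]
where the upper bound requires $\kappa<\infty$.
\end{prop}

In particular, $\theta^*$ is unique, and every bound on the excess risk also bounds the estimation error. Set
\[
\mu=\lambda_{\min}(\Sigma),\qquad \bar\epsilon=\max\{\|z\|:\|z\|_\circ\le\epsilon\},\qquad L=2\|\Sigma\|^{1/2}+\bar\epsilon .
\]

\begin{theorem}\label{thm:low}
Let $t\ge1$ and $n\ge C(d+t)$, and fix $\theta^{(0)},\eta,T$. Each of the following holds with probability at least $1-e^{-t}$.

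(a) For any attack norm, if $\eta\le1/L^2$, $\gamma:=\eta L^2\log\frac{e}{\eta\mu}\le\frac1{24}$ and $T\ge1/(\eta\mu)$, then
\[
R(\theta^{(T)})-R^*\le C\Big[R^*\Big(\frac{d+t}n+\gamma\Big)+e^{-\eta\mu T/2}R(\theta^{(0)})\Big].
\]

(b) For the $\mathcal L_2$ attack, if $\beta:=3\kappa L^2<\infty$ and $\eta\le\mu/(C\beta^2)$, then
\[
R(\theta^{(T)})-R^*\le\frac{C\beta}{\mu}\Big[R^*\,\frac{d+t}n+e^{-\eta\mu T/4}R(\theta^{(0)})\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. For comparison, take the setting of \citet{xsc}: a fixed $\mathcal L_2$ attack, eigenvalues of $\Sigma$ bounded above and below, and $\|\theta^{(0)}\|=O(v)$. Part (a) gives
\[
\frac{R(\theta^{(T)})-R^*}{v^2}\to0\quad\text{and}\quad\frac{\|\theta^{(T)}-\theta^*\|}{v}\to0
\]
in probability whenever $d/n\to0$, $\eta\to0$ and $\eta T\to\infty$. The excess risk is $O(v^2d/n)$ after $O((n/d)\log^2(n/d))$ steps. If $\kappa$ is also bounded, part (b) attains this rate in $O(\log(n/d))$ steps of constant size. Corollary~\ref{cor:l2} shows that neither the rate nor the condition $d/n\to0$ can be improved in this setting.

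\subsection{Two-layer neural networks}

The rate carries over to the smooth networks considered by \citet{xsc}. Let
\[
f(x)=\frac1{\sqrt h}\sum_{j=1}^ha_j\phi(x^\top\theta_j),
\]
where only the $\theta_j$ are trained. Write $R_N^{(T)}$ for the adversarial risk of the network after $T$ steps.

\begin{theorem}\label{thm:net}
Suppose that $\phi(0)=0$, $\phi'(0)\ne0$, $\phi''$ is bounded, the $|a_j|$ are bounded above and below uniformly in $h$, and $\sqrt h\max_j\|\theta_j^{(0)}\|\to0$. Run Algorithm~\ref{alg} with step size $\eta h/(\phi'(0)^2\|a\|^2)$. Under the conditions of Theorem~\ref{thm:low}, and on the same events, $\limsup_{h\to\infty}|R_N^{(T)}-R^*|$ satisfies the bounds of that theorem with $R(\theta^{(0)})=v^2$.
\end{theorem}

The limit is taken with $n,d,T$ fixed. We do not quantify the required width.

\section{INSTANCE OPTIMALITY AND HIGH DIMENSION}\label{sec:high}

The rate $R^*d/n$ is pessimistic at many instances. To describe the correct rate, we measure error by $\Ex(\theta)=\rho(\theta)-\rho^*$. With $\omega(\delta)=\delta(2\rho^*+\delta)$, the statement $\Ex(\theta)\le\delta$ is equivalent to $R(\theta)-R^*\le\omega(\delta)$. Define
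\[
K(\delta)=\{\theta:\Ex(\theta)\le\delta\},\qquad
W(\delta)=\E\max_{\theta\in K(\delta)}x^\top\theta,\qquad
D(\delta)=\max_{\theta\in K(\delta)}\|\theta-\theta^*\|_\Sigma .
\]
The \emph{critical level} at sample size $m>0$ is
\[
\delta_m=\inf\{\delta>0:W(\delta)\le\sqrt m\,\delta\}\in[0,\infty].
\]
When several laws of $(x,y)$ are involved, we write $\Ex_P$, $W_P$, $\delta_m(P)$ and so on.

\subsection{Upper bound}

For $t\ge1$, call $\delta>0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
C_0\big\{W(\delta)+\sqrt t\,(D(\delta)+\delta)\big\}\le\sqrt n\,\delta,
\end{equation}
where $C_0$ is a sufficiently large universal constant. Let $\widehat L=\|\frac1n\sum_ix_ix_i^\top\|^{1/2}+\bar\epsilon$.

\begin{theorem}\label{thm:upper}
Let the dimension and the attack norm be arbitrary, and let $\delta$ be admissible. With probability at least $1-e^{-t}$, every minimizer $\hth$ of $\hR$ has $\Ex(\hth)\le\delta$, and $\Ex(\theta^{(T)})\le\delta$ for every run of Algorithm~\ref{alg} with
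\begin{equation}\label{eq:tuning}
\eta\widehat L^2\log(eT)\le\frac1{400}\min\Big(1,\frac{\omega(\delta)}{R^*}\Big),\qquad
\eta T\ge\frac{8\|\theta^{(0)}-\theta^*\|^2}{\omega(\delta)}.
\end{equation}
If $n\ge Ct$, every positive $\delta\ge\delta_{n/(Ct)}$ is admissible.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The step size $\eta=1/(\widehat L^2\sqrt T)$ uses no unknown quantity and satisfies \eqref{eq:tuning} for all large $T$.

\subsection{Lower bound at every instance}

No nontrivial lower bound can hold at a single law $P$, since an estimator may simply output $\theta^*(P)$. We therefore use a neighborhood. Let $\Gamma_P$ be the covariance matrix of $(x,y)$. Let $\mathcal B_n(P)$ consist of the laws $Q$ of the form \eqref{eq:model} such that
\[
\big|\|\alpha\|_{\Gamma_Q}-\|\alpha\|_{\Gamma_P}\big|\le\tfrac12\sqrt{d/n}\;\|\alpha\|_{\Gamma_P}\qquad\text{for all }\alpha\in\mathbb R^{d+1}.
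\]
For $d\le n$, this radius has the order of the sampling error of the empirical covariance.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Fix any attack norm, any $\epsilon>0$ and any law $P$ of the form \eqref{eq:model}. Let $0<\delta<\delta_{Cn}(P)$, and suppose that $d\le n$ or $64\delta\le\tau^*$. Then every estimator $\widetilde\theta$ based on $n$ observations satisfies
\[
\sup_{Q\in\mathcal B_n(P)}Q^n\big(\Ex_Q(\widetilde\theta)\ge\delta\big)\ge\frac15 .
\]
Moreover, given any $u>0$ with $W_P(u)\le\sqrt n\,u$, the supremum may be restricted to those $Q$ with $W_Q(u/2)\le2W_P(u)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The estimator may depend on $P$, and all alternatives stay within the Gaussian linear model.

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give instance optimality. Let $d\le n$, and suppose that some estimator using $n$ observations achieves $\Ex_Q<\delta$ with probability at least $0.9$ throughout $\mathcal B_n(P)$. Then $\delta\ge\delta_{Cn}(P)$. Hence adversarial training with $C'nt$ observations achieves $\Ex_P\le\delta$ with probability at least $1-e^{-t}$.

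\begin{remark}
The last assertion of Theorem~\ref{thm:lower} shows that the lower bound does not come from neighbors that are much harder than $P$. Take $n\ge C'$ and a positive $u\ge\delta_{n/C'}(P)$. By Theorem~\ref{thm:upper}, adversarial training achieves $\Ex_Q\le u$ with probability at least $0.95$ at every $Q$ in the restricted family. For $d\le n$, the minimax error on that family therefore lies between $\delta_{Cn}(P)$ and $u$.
\end{remark}

\subsection{Explicit rates}\label{sec:explicit}

In the corollaries, an upper bound refers to the minimizers and iterates covered by Theorem~\ref{thm:upper}, and holds with probability at least $1-e^{-t}$. Under the $\mathcal L_2$ attack, the dimension is replaced by $d_\epsilon=\operatorname{tr}[\Sigma(\Sigma+\epsilon^2I)^{-1}]$.

\begin{corollary}\label{cor:l2}
Consider the $\mathcal L_2$ attack. If $n\ge C(d_\epsilon+t)$, the excess risk of adversarial training is at most $CR^*(d_\epsilon+t)/n$. If $\kappa<\infty$, then
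\[
\frac{\rho^*d_\epsilon}{3\kappa m}\le\delta_m\le\frac{15\rho^*d_\epsilon}{m}\qquad(m\ge15d_\epsilon),
\]
and for every $n$ and every estimator,
\[
\sup_{Q\in\mathcal B_{n\vee d}(P)}Q^n\Big(R_Q(\widetilde\theta)-R_Q^*\ge\frac{c\,R_P^*\,d_\epsilon}{\kappa\,(n\vee d)}\Big)\ge\frac15 .
\]
\end{corollary}

For example, take $\Sigma=I$, $\|\theta_0\|=4$, $\sigma=1$ and $\epsilon=1/2$. By symmetry, $\theta^*=\lambda\theta_0$ with $\lambda$ independent of $d$. The right derivative of $R(\lambda\theta_0)$ at zero is $-32+4c_0\sqrt{17}<0$, so $\lambda>0$ and $\kappa$ is a finite constant. The lower bound is thus of order $v^2\min(1,d/n)$. Every $Q\in\mathcal B_{n\vee d}(P)$ has $\frac14\Gamma_P\preceq\Gamma_Q\preceq\frac94\Gamma_P$ and meets the model assumptions of \citet{xsc}. Hence $d/n\to0$ is necessary for consistency over their class. In contrast, if $\operatorname{tr}\Sigma/\epsilon^2$ is bounded, the rate is $O(R^*/n)$ however large $d$ is.

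The rate also improves when the attack is weak and the noise is small.

\begin{corollary}\label{cor:weak}
For any attack norm, suppose that $q(\theta)\le\frac12\|\theta\|_\Sigma$ for all $\theta$ and that $n\ge C(d+t)$. If $\sigma>0$, the excess risk of adversarial training is at most $C\sigma\sqrt{R^*}\,(d+t)/n$. If $\sigma=0$, then with probability at least $1-e^{-t}$ the only minimizer of $\hR$ is $\theta^*=\theta_0$.
\end{corollary}

The second case is one of the non-differentiable cases identified by \citet{xsc}. There the kink in the risk leads to exact recovery.

\section{$\mathcal L_\infty$ ADVERSARIAL TRAINING}\label{sec:linf}

\citet{xsc} observe that an $\mathcal L_\infty$ attack of strength $O(d^{-1/2})$ does not prevent interpolation in high dimension, and they add a LASSO penalty. Once $\epsilon$ exceeds a constant multiple of $\sqrt{\log(2d)/n}$, no penalty is needed in their block-sparse model.

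\begin{corollary}\label{cor:linf}
Consider the $\mathcal L_\infty$ attack. Suppose that $\theta_0$ is supported on $S$, that $x_S$ is independent of $x_{S^c}$, and that $\max_j\Sigma_{jj}\le1$. If $n\ge C(|S|+t+\epsilon^{-2}\log(2d))$, the excess risk of adversarial training is at most $CR^*(|S|+t)/n$.
\end{corollary}

No restricted eigenvalue condition is imposed. The factor $\log d$ enters the required sample size but not the rate.

\section{CONCLUSION AND FUTURE WORKS}

In Gaussian linear regression, adversarial training with exact attacks has a fast rate for every attack norm. For $d\le n$ it is locally minimax at every instance, up to a universal factor in the sample size.

Several questions remain. We have not tried to find the best value of that factor. When $d>n$, our lower bound covers only $\delta\le\tau^*/64$, and its neighborhood is no longer small in relative terms. Finally, $R^*$ is the best risk of a linear predictor. A corresponding theory for non-Gaussian data, or for networks that leave the linear regime, is not given here.

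\appendix
\bigskip
Appendix~\ref{app:upper} proves Proposition~\ref{prop:geo} and Theorem~\ref{thm:upper}. Appendix~\ref{app:low} uses the same lemmas to prove Theorems~\ref{thm:low} and~\ref{thm:net}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}, and Appendix~\ref{app:cor} proves the corollaries.

\section{Proofs for the general upper bound}\label{app:upper}

Put $Z=(\Sigma^{-1/2}x,\varepsilon)\sim N(0,I_{d+1})$ and $w(\theta)=(\Sigma^{1/2}(\theta_0-\theta),\sigma)$. Then
\[
y-x^\top\theta=\ip{w(\theta)}Z,\qquad\|w(\theta)\|=\tau(\theta),\qquad\|w(\theta)-w(\theta')\|=\|\theta-\theta'\|_\Sigma .
\]
Also $W(\delta)=\E\max_{K(\delta)}\ip g{w(\theta)}$ for $g\sim N(0,I_{d+1})$. Write $\hr=\hR^{1/2}$. This function is convex, being the Euclidean norm of a vector of nonnegative convex functions.

The function $\Phi$ is a norm on $\mathbb R^2$. On the nonnegative quadrant without the origin, $\Phi_\tau=(\tau+c_0q)/\Phi$ and $\tau+c_0q\le\Phi\le\tau+q$. By symmetry,
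\begin{equation}\label{eq:slopes}
c_0\le\Phi_\tau\le1,\qquad c_0\le\Phi_q\le1 .
\end{equation}
By convexity and homogeneity, $\Phi_\tau$ is a nondecreasing function of $\tau/q\in[0,\infty]$.

\begin{proof}[Proof of Proposition~\ref{prop:geo}]
The functions $\tau,q$ are convex, and $\Phi$ is convex and increasing on the quadrant, so $\rho$ is convex. The identity
\[
R=(1-c_0)(\tau^2+q^2)+c_0(\tau+q)^2
\]
shows that $R-(1-c_0)\|\cdot\|_\Sigma^2$ is convex. Under the $\mathcal L_2$ attack, so is $R-(1-c_0)\|\cdot\|_M^2$. Since $1-c_0>1/5$, both lower bounds follow.

For the upper bound, let $\Delta=\theta-\theta^*$ and expand
\[
R-R^*=2(\tau^*+c_0q^*)(\tau-\tau^*)+2(q^*+c_0\tau^*)(q-q^*)+\Phi(\tau-\tau^*,q-q^*)^2 .
\]
The last term is at most $2\|\Delta\|_M^2$. Moreover,
\[
\tau-\tau^*\le\frac{\tau^2-\tau^{*2}}{2\tau^*}=\nabla\tau(\theta^*)^\top\Delta+\frac{\|\Delta\|_\Sigma^2}{2\tau^*},\qquad
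q-q^*\le\nabla q(\theta^*)^\top\Delta+\frac{\epsilon^2\|\Delta\|^2}{2q^*}.
\]
The linear terms sum to $\nabla R(\theta^*)^\top\Delta=0$. Both $\tau^*+c_0q^*$ and $q^*+c_0\tau^*$ are at most $\rho^*$. Hence $R-R^*\le(\kappa+2)\|\Delta\|_M^2\le3\kappa\|\Delta\|_M^2$.
\end{proof}

We record some elementary facts. For $\lambda\ge1$, convexity gives $K(\lambda\delta)-\theta^*\subset\lambda(K(\delta)-\theta^*)$. Thus $W(\delta)/\delta$ is nonincreasing, and every affine map $\ell$ satisfies
\begin{equation}\label{eq:affine}
\|\ell(\theta)\|\le2\max\{1,\Ex(\theta)/\delta\}\,\max_{K(\delta)}\|\ell\|\qquad\text{for all }\theta .
\end{equation}
Comparison with a segment and with an ellipsoid gives
\begin{equation}\label{eq:DW}
D(\delta)/\sqrt{2\pi}\le W(\delta)\le\sqrt d\,D(\delta).
\end{equation}
Finally, \eqref{eq:slopes} gives, for $\theta\in K(\delta)$,
\begin{equation}\label{eq:q}
c_0|q(\theta)-q^*|\le|\rho(\theta)-\Phi(\tau(\theta),q^*)|\le\delta+D(\delta).
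\end{equation}
This inequality is the reason the attack norm does not enter the constants.

Let $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ be the sub-exponential and sub-Gaussian norms. We use two results stated as Theorems 4.1 and 4.2 in \citet{lmpv}.
\begin{itemize}
\item \emph{Talagrand's comparison theorem.} Suppose $\|Y_p-Y_{p'}\|_{\psi_2}\le B\|p-p'\|$ on a bounded subset $U$ of a Euclidean space, and let $g$ be standard Gaussian in that space. With probability at least $1-e^{-t}$,
\[
\sup_{p,p'\in U}|Y_p-Y_{p'}|\le CB\Big(\E\sup_{p\in U}\ip gp+\sqrt t\operatorname{diam}U\Big).
\]
\item \emph{Bernstein's inequality.} The average of $n$ independent centered variables of $\psi_1$ norm at most $B$ exceeds $Bu$ in absolute value with probability at most $2e^{-cn\min(u,u^2)}$.
\end{itemize}

For $p=(w,q)\in\mathbb R^{d+1}\times[0,\infty)$, let $F_p(Z)=|\ip wZ|+q$. Let $N(p)=\Phi(\|w\|,q)$ and $\widehat N(p)$ be its population and empirical $L^2$ norms. The next lemma adapts the argument of \citet{schechtman} and \citet{lmpv} to this nonlinear class.

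\begin{lemma}\label{lem:inc}
The process $Y_p=\sqrt n\,(\widehat N(p)-N(p))$ satisfies $\|Y_p-Y_{p'}\|_{\psi_2}\le C\|p-p'\|$.
\end{lemma}

\begin{proof}
Let $r=\|p-p'\|>0$. The difference $F_p-F_{p'}$ has $L^2$ norm at most $\sqrt2r$ and $\psi_2$ norm at most $Cr$. Also $\|p\|\le N(p)\le\sqrt2\|p\|$.

First suppose $N(p)=1$. If $|\widehat N(p)-1|>u$, then $|\widehat N(p)^2-1|>\max(u,u^2)$. Bernstein's inequality gives
\begin{equation}\label{eq:single}
\Pr(|\widehat N(p)-1|>u)\le2e^{-cnu^2}.
\end{equation}
By homogeneity, this proves the lemma when one of the two points is zero.

Next suppose $N(p)=N(p')=1$, and consider the event $|\widehat N(p)-\widehat N(p')|>ur$. If $u\le2$, it implies that $\widehat N(p)<1/2$ or $|\widehat N(p)^2-\widehat N(p')^2|>ur/2$. The variable $(F_p-F_{p'})(F_p+F_{p'})$ is centered and has $\psi_1$ norm at most $Cr$. By \eqref{eq:single} and Bernstein's inequality, the event has probability at most $4e^{-cnu^2}$. If $u>2$, the triangle inequality shows that the empirical mean of $(F_p-F_{p'})^2$ exceeds $u^2r^2$ on the event. Its expectation is at most $u^2r^2/2$, so the probability is at most $2e^{-cnu^2}$. This proves the lemma for such pairs.

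In general, scale so that $N(p)=1\le N(p')$, and put $\bar p=p'/N(p')$. Then $\|p'-\bar p\|\le N(p')-1\le\sqrt2r$ and
\[
Y_{p'}-Y_p=(N(p')-1)Y_{\bar p}+(Y_{\bar p}-Y_p).
\]
The two preceding cases bound the two terms.
\end{proof}

\begin{lemma}\label{lem:loc}
If $\delta$ is admissible, the following hold together with probability at least $1-e^{-t}$:
\begin{enumerate}
\item[(i)] $\rho^*/2\le\hr(\theta^*)\le2\rho^*$;
\item[(ii)] $|\hr(\theta)-\hr(\theta^*)-\Ex(\theta)|\le\delta/4$ for all $\theta\in K(\delta)$;
\item[(iii)] every $\theta$ with $\hR(\theta)\le\hR(\theta^*)+\omega(\delta)/4$ lies in $K(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Admissibility implies $n\ge C_0^2t$, so by \eqref{eq:single}, (i) fails with probability at most $e^{-t}/2$.

By \eqref{eq:q}, the set $U=\{(w(\theta),q(\theta)):\theta\in K(\delta)\}$ has diameter at most $C(D(\delta)+\delta)$ and Gaussian width at most $W(\delta)+C(D(\delta)+\delta)$. Lemma~\ref{lem:inc}, the comparison theorem and \eqref{eq:adm} show that (ii) fails with probability at most $e^{-2t}\le e^{-t}/2$.

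By (ii), $\hr(\theta)\ge\hr(\theta^*)+3\delta/4$ when $\Ex(\theta)=\delta$. Convexity of $\hr$ extends this to all $\theta\notin K(\delta)$. By (i), the hypothesis of (iii) implies $\hr(\theta)\le\hr(\theta^*)+\delta/2$. This proves (iii).
\end{proof}

To handle the last iterate, we use the suffix-average technique of \citet{sz} in a multiplicative form.

\begin{lemma}\label{lem:last}
For the linear model, $g_k\in\partial\hR(\theta^{(k)})$ and $\|g_k\|^2\le4\widehat L^2\hR(\theta^{(k)})$. If $\gamma_T:=\eta\widehat L^2\log(eT)\le1/12$, then for all $\theta$,
\[
\hR(\theta^{(T)})\le(1+12\gamma_T)\hR(\theta)+\frac{\|\theta^{(0)}-\theta\|^2}{\eta T}.
\]
\end{lemma}

\begin{proof}
The squared loss on the attacked sample is a convex minorant of $\hR$ that touches it at $\theta^{(k)}$. Hence $g_k$ is a subgradient. The attacked design matrix has operator norm at most $\sqrt n\,\widehat L$, which gives the bound on $\|g_k\|$.

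Put $\alpha=2\eta\widehat L^2\le1/6$ and $A_k=\hR(\theta^{(k)})$, and run one extra step. Expanding the square gives, for $0\le k\le T$,
\begin{equation}\label{eq:step}
(1-\alpha)A_k-\hR(\theta)\le\frac{\|\theta^{(k)}-\theta\|^2-\|\theta^{(k+1)}-\theta\|^2}{2\eta}.
\end{equation}
Let $S_j$ be the mean of $A_{T-j+1},\dots,A_T$. For $1\le j\le T$, sum \eqref{eq:step} over $T-j\le k\le T$ with $\theta=\theta^{(T-j)}$. This gives $A_{T-j}\ge(1-\alpha)S_{j+1}$, and so
\[
jS_j=(j+1)S_{j+1}-A_{T-j}\le(j+\alpha)S_{j+1}.
\]
Therefore $A_T=S_1\le(eT)^\alpha S_{T+1}$. Summing \eqref{eq:step} over all $k$ gives
\[
(1-\alpha)S_{T+1}\le\hR(\theta)+\|\theta^{(0)}-\theta\|^2/(2\eta T).
\]
The claim follows from $(eT)^\alpha/(1-\alpha)\le e^{6\gamma_T}\le1+12\gamma_T\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:loc}. Part (iii) covers the minimizers of $\hR$. Under \eqref{eq:tuning}, Lemma~\ref{lem:last} and part (i) give
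\[
\hR(\theta^{(T)})-\hR(\theta^*)\le48\gamma_TR^*+\omega(\delta)/8\le\omega(\delta)/4,
\]
so (iii) covers $\theta^{(T)}$ too. Since $W$ is nondecreasing and $W(\delta)/\delta$ is nonincreasing, every positive $\delta\ge\delta_m$ has $W(\delta)\le\sqrt m\,\delta$. The last assertion now follows from \eqref{eq:DW}.
\end{proof}

\begin{lemma}\label{lem:eval}
There is a universal $C_1$ with the following property. Suppose that $W(\delta)\le\sqrt{5k\,\omega(\delta)}+\sqrt{k'}\,\delta$ for all $\delta>0$, and that $n\ge C_1(k+k'+t)$. Then every $\delta\ge C_1\rho^*(k+t)/n$ is admissible. The hypothesis on $W$ always holds with $k=d$ and $k'=0$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:geo} gives $D(\delta)\le\sqrt{5\omega(\delta)}\le\sqrt{10\rho^*\delta}+\sqrt5\,\delta$. Hence the left side of \eqref{eq:adm} is at most $C\sqrt{(k+t)\rho^*\delta}+C\sqrt{k+k'+t}\,\delta$. This is at most $\sqrt n\,\delta$ for large $C_1$. The last statement follows from \eqref{eq:DW}.
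\end{proof}

\section{Proofs for low dimensional models}\label{app:low}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
It suffices to obtain failure probability $Ce^{-t}$, because $t$ can be increased by a constant.

\emph{Strong convexity of $\hR$.} For $n\ge C(d+t)$, with probability at least $1-3e^{-t}$, all unit vectors $w$ satisfy
\[
0.99^2\le\frac1n\sum_i\ip w{Z_i}^2\le1.01^2,\qquad\frac1n\sum_i|\ip w{Z_i}|\le c_0+0.01 .
\]
The first statement is the usual bound on the singular values of a Gaussian matrix. For the second, the supremum over $w$ has mean at most $c_0+2\sqrt{(d+1)/n}$ by symmetrization and contraction. It is an $n^{-1/2}$-Lipschitz function of $(Z_i)$, so Gaussian concentration applies. On this event $\widehat L\le L$ and $\hr\le1.01\tau+q\le2\rho$.

The function $\hR$ is the maximum, over $\|z\|_\circ\le\epsilon$ and signs $s_i\in\{\pm1\}$, of the quadratics $\frac1n\sum_i(y_i-(x_i-s_iz)^\top\theta)^2$. The quadratic part of each satisfies
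\[
\frac1n\sum_i(s_ix_i^\top\Delta-z^\top\Delta)^2\ge\frac1n\sum_i(x_i^\top\Delta)^2-\Big(\frac1n\sum_i|x_i^\top\Delta|\Big)^2\ge\frac14\|\Delta\|_\Sigma^2 .
\]
Thus $\hR-\frac\mu4\|\cdot\|^2$ is convex. Let $\hth$ minimize $\hR$, and put $r_k=\|\theta^{(k)}-\hth\|$. Then $\mu r_0^2\le16R(\theta^{(0)})$, $\hR(\hth)\le4R^*$, and
\begin{equation}\label{eq:rec}
r_{k+1}^2\le(1-\eta\mu/2)r_k^2-2\eta\{\hR(\theta^{(k)})-\hR(\hth)\}+\eta^2\|g_k\|^2 .
\end{equation}

\emph{Part (a).} Since $\|g_k\|^2\le4L^2\hR(\theta^{(k)})$ and $2\eta L^2\le1$, the last two terms of \eqref{eq:rec} sum to at most $16\eta^2L^2R^*$. Hence
\[
\mu r_k^2\le16e^{-\eta\mu k/2}R(\theta^{(0)})+32\eta L^2R^* .
\]
Apply Lemma~\ref{lem:last} to the last $J=\lceil1/(\eta\mu)\rceil$ steps, with $\theta=\hth$. Here $1\le\eta\mu J\le2$ and $\gamma_J\le2\gamma\le1/12$, so
\[
\hR(\theta^{(T)})-\hR(\hth)\le96\gamma R^*+\mu r_{T-J}^2\le C'\big[\gamma R^*+e^{-\eta\mu T/2}R(\theta^{(0)})\big].
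\]
Choose the deterministic $\delta$ for which $\omega(\delta)$ equals the bound claimed in (a). For large $C$, this $\delta$ is admissible by Lemma~\ref{lem:eval}, and the last display is at most $\omega(\delta)/4$. Lemma~\ref{lem:loc}(iii) proves (a).

\emph{Part (b).} Put $u_j=2^jC_1\rho^*(d+t)/n$. For each $j\ge0$ with $u_j\le\rho^*$, Lemma~\ref{lem:eval} shows that $u_j$ is admissible with $2^jt$ in place of $t$. So Lemma~\ref{lem:loc} holds at all these levels, except with probability at most $2e^{-t}$. In particular, $\hth\in K(u_0)$ and $\hr(\hth)\ge\hr(\theta^*)-u_0/4$.

If $\theta$ lies in one of these sets $K(u_j)$, apply Lemma~\ref{lem:loc}(ii) at the smallest such level. Otherwise $\Ex(\theta)>\rho^*/2$, and $\hr(\theta)\le2\rho(\theta)\le6\Ex(\theta)$. In both cases
\[
\hr(\theta)-\hr(\hth)\le6(\Ex(\theta)+u_0).
\]
Let $s^2=\rho^*u_0/\mu$. Proposition~\ref{prop:geo} gives $\|\hth-\theta^*\|^2\le15s^2$ and $R(\theta)-R^*\le\beta\|\theta-\theta^*\|^2$. Multiply the last display by $\hr(\theta)+\hr(\hth)\le4\rho(\theta)$, and use $u_0\le\rho^*$ and $\mu\le\beta$. For all $\theta$, this yields
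\[
\hR(\theta)-\hR(\hth)\le C\{R(\theta)-R^*+\rho^*u_0\}\le C\beta(\|\theta-\hth\|^2+s^2).
\]
If $g_k\ne0$, apply the subgradient inequality at the point $\theta^{(k)}+(r_k+s)g_k/\|g_k\|$. It gives $\|g_k\|\le C\beta(r_k+s)$. By the condition on $\eta$, we then have $\eta^2\|g_k\|^2\le\eta\mu(r_k^2+s^2)/4$. So \eqref{eq:rec} gives $r_T^2\le e^{-\eta\mu T/4}r_0^2+s^2$. Finally, $R(\theta^{(T)})-R^*\le2\beta(r_T^2+15s^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
As in \citet{xsc}, we compare the network with a linear model. Fix the sample and $T$; implied constants in this proof may depend on everything except $h$. If $\max_j\|\theta_j\|=O(h^{-1/2})$, then $f$ is bounded on the attack balls, and the gradient in each $\theta_j$ is $O(h^{-1/2})$. The step size is bounded. By induction, $\max_j\|\theta_j^{(k)}\|=O(h^{-1/2})$ for all $k\le T$.

Put $\bar\theta^{(k)}=\phi'(0)h^{-1/2}\sum_ja_j\theta_j^{(k)}$. These vectors are bounded, and $\bar\theta^{(0)}\to0$. By Taylor's theorem, the network $f_k$ at step $k$ satisfies
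\begin{equation}\label{eq:taylor}
|f_k(x)-x^\top\bar\theta^{(k)}|=O(h^{-1/2}\|x\|^2)\quad\text{uniformly in }x .
\end{equation}
Hence $R_N^{(T)}-R(\bar\theta^{(T)})\to0$. The update reads
\[
\bar\theta^{(k+1)}=\bar\theta^{(k)}-\frac{2\eta}n\sum_i(f_k(\widetilde x_i)-y_i)\,\widetilde x_i\sum_j\frac{a_j^2\,\phi'(\widetilde x_i^\top\theta_j^{(k)})}{\|a\|^2\phi'(0)},
\]
and the inner sum tends to one.

Every sequence of widths tending to infinity has a subsequence along which all $\bar\theta^{(k)}$ and all attacked inputs converge. By \eqref{eq:taylor}, the limiting inputs are exact attacks on the limiting linear models. The limit is therefore a run of Algorithm~\ref{alg} for the linear model, started at zero. Theorem~\ref{thm:low} holds for all such runs simultaneously, which proves the claim.
\end{proof}

\section{Proof for the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
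In this proof, $C$ is the constant of the theorem and is chosen last. Write $K=K(\delta)$ and $W=W(\delta)$ for the quantities under $P$. By assumption, $W>\sqrt{Cn}\,\delta$. If $u$ is given, then $u>\delta$, because $W(\cdot)/(\cdot)$ is nonincreasing.

\emph{Geometry of $K$.} Let $\theta_1$ maximize and $\theta_2$ minimize $\tau$ on $K$. Put $\tau_i=\tau(\theta_i)$ and $H=\tau_1-\tau_2$. We have $\tau_1\ge64\delta$. This is immediate if $\tau^*\ge64\delta$. If $d\le n$, it follows for large $C$ from $\sqrt{Cn}\,\delta<W\le2\sqrt d\,\tau_1$.

Let $\nu=w(\theta_1)/\tau_1$ and $\Pi=I-\nu\nu^\top$, and set
\[
W_\perp=\E\max_K\ip g{\Pi w(\theta)},\qquad D_\perp=\max_K\|\Pi w(\theta)\| .
\]
Since $\Pi w(\theta_1)=0$, we have $D_\perp\le\sqrt{2\pi}\,W_\perp$. For $\theta\in K$, the vector $\bar w=w((\theta+\theta_1)/2)$ has $\ip\nu{\bar w}\ge0$. Thus $\tau_1-H\le\|\bar w\|\le\ip\nu{\bar w}+D_\perp$, which gives
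\[
0\le\tau_1-\ip\nu{w(\theta)}\le2(H+D_\perp).
\]
Splitting $g$ along $\nu$ and $\nu^\perp$, we obtain
\begin{equation}\label{eq:split}
W\le W_\perp+2(H+D_\perp)/\sqrt{2\pi}\le3W_\perp+H .
\end{equation}

\emph{The alternatives.} Write $(x,y)=\Lambda Z$ under $P$. For $b\in\mathbb R^{d+1}$ with $\ip b\nu\ne1$, let $P_b$ be the law of $\Lambda Z^b$, where $Z^b=Z-\ip\nu Zb$. The map $Z\mapsto Z^b$ is invertible, so $P_b$ has the form \eqref{eq:model}. It belongs to $\mathcal B_n(P)$ if $\|b\|\le\frac12\sqrt{d/n}$. Under $P_b$ the residual is $\ip{w_b(\theta)}Z$, where
\[
w_b(\theta)=w(\theta)-\ip b{w(\theta)}\nu,\qquad\text{so}\quad\rho_b(\theta)=\Phi(\|w_b(\theta)\|,q(\theta)).
\]
Thus $\rho_b(\theta)$ is convex in $b$, and by \eqref{eq:slopes},
\begin{equation}\label{eq:pert}
|\rho_b(\theta)-\rho(\theta)|\le|\ip b{w(\theta)}| .
\end{equation}
Write $\rho_b^*=\min\rho_b$ and $\Ex_b=\rho_b-\rho_b^*$. In each of the two cases below we choose a scale $s$ with $s\sqrt n\le C'/\sqrt C$. We may therefore take $s\sqrt n$ smaller than any given universal constant.

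\emph{Case 1: $H<100W_\perp$.} By \eqref{eq:split}, $W_\perp\ge W/103$. Put $s=5120\,\delta/W_\perp$, draw $b=s\Pi g$, and draw the sample from $P_b$. We allow the estimator to see $Z_1^b,\dots,Z_n^b$. Equivalently, it sees
\[
\zeta_i=\ip\nu{Z_i}\qquad\text{and}\qquad\Pi Z_i^b=\Pi Z_i-\zeta_ib .
\]
The posterior of $b$ is Gaussian; let $\bar b\in\nu^\perp$ be its mean. Given $\zeta=(\zeta_i)$, the vector $\bar b$ is centered Gaussian with covariance $\frac{s^4\|\zeta\|^2}{1+s^2\|\zeta\|^2}\Pi$. The reflection $b'=2\bar b-b$ has the same joint law with the data as $b$. We bound the optimal risks at $b'$, $\bar b$ and $b$ in turn.

Since $b'\perp\nu$, we have $\rho_{b'}^*\le\rho_{b'}(\theta_1)=\rho(\theta_1)\le\rho^*+\delta$.

Next, because $\Pi w(\theta_1)=0$,
\[
\E\max_K|\ip{\bar b}{w(\theta)}|\le2s^2\sqrt n\,W_\perp=10240\,s\sqrt n\,\delta .
\]
For large $C$, the maximum is thus at most $\delta/2$ with probability at least $0.98$. On this event, \eqref{eq:affine} and \eqref{eq:pert} give $\rho_{\bar b}\ge\rho^*+\Ex-\max(\delta,\Ex)$ everywhere. Hence $\rho^*_{\bar b}\ge\rho^*-\delta$.

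Finally, let $V=\max_K\ip g{\Pi w(\theta)}$. We claim that $\Pr(V\ge W_\perp/40)\ge0.46$. If $D_\perp\le W_\perp/4$, this follows from Chebyshev's inequality, since the Gaussian Poincar\'e inequality gives $\operatorname{Var}V\le D_\perp^2$. Otherwise $V$ dominates an $N(0,D_\perp^2)$ variable, and $\Pr(N(0,1)\ge0.1)>0.46$.

When $V\ge W_\perp/40$, some point of $K$ has $\ip bw\ge128\delta$. Move from $\theta_1$ at most a quarter of the way toward it. This gives $\theta\in K$ with $\ip b{w(\theta)}=32\delta$ and $\ip\nu{w(\theta)}\ge\tau_1/2$. Since $\tau_1\ge64\delta$,
\[
\|w_b(\theta)\|^2\le\tau(\theta)^2-32\delta\tau_1+(32\delta)^2\le\tau(\theta)^2-16\delta\tau_1 .
\]
As $\tau(\theta)\le\tau_1$, it follows that $\|w_b(\theta)\|\le\tau(\theta)-8\delta$. By \eqref{eq:slopes}, $\rho_b^*\le\rho^*+\delta-8c_0\delta\le\rho^*-5\delta$.

All three bounds hold with probability at least $0.44$. Convexity in $b$ then gives
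\[
\Ex_b(\widetilde\theta)+\Ex_{b'}(\widetilde\theta)\ge2\rho^*_{\bar b}-\rho_b^*-\rho_{b'}^*\ge2\delta .
\]
The two summands have the same law, so $\Pr(\Ex_b(\widetilde\theta)\ge\delta)\ge0.22$.

By Markov's inequality, $\|b\|>\frac12\sqrt{d/n}$ has probability at most $4s^2n\le0.01$. If $u$ is given, then $\theta_1\in K(u)$, and projection does not increase Gaussian width. So $\E\max_{K(u)}|\ip b{w(\theta)}|\le2sW(u)$, and
\begin{equation}\label{eq:goodb}
\max_{K(u)}|\ip b{w(\theta)}|\le200\,sW(u)
\end{equation}
fails with probability at most $0.01$. Discarding these two events leaves probability at least $1/5$. The supremum over the remaining $b$ is therefore at least $1/5$.

\emph{Case 2: $H\ge100W_\perp$.} Now $H\ge W/2$ and $D_\perp\le H/32$. Put $s=8\delta/H$, which we may assume is at most $1/2$, and let $P_\pm=P_{\mp s\nu}$. The residual vectors under $P_\pm$ are $(1\pm s)w\mp s\Pi w$. Define $\widetilde\rho_\pm=\Phi((1\pm s)\tau,q)$. By \eqref{eq:affine},
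\begin{equation}\label{eq:approx}
|\rho_\pm(\theta)-\widetilde\rho_\pm(\theta)|\le s\|\Pi w(\theta)\|\le\tfrac12\max\{\delta,\Ex(\theta)\}.
\end{equation}
We have $\widetilde\rho_\pm=\rho\pm G_\pm$, where $G_\pm=\int_0^s\tau\,\Phi_\tau((1\pm r)\tau,q)\,dr$. Recall that $\Phi_\tau\ge c_0$ is nondecreasing in $\tau/q$. Hence, if $\tau(\theta)\ge\tau(\theta')+H/2$ and $q(\theta)\le q(\theta')$, then
\begin{equation}\label{eq:G}
G_\pm(\theta)-G_\pm(\theta')\ge c_0sH/2\ge3\delta .
\end{equation}

We show that every $\theta$ has $\Ex_+(\theta)\ge\delta$ or $\Ex_-(\theta)\ge\delta$. Suppose first that $\tau(\theta)\ge\tau_2+H/2$. If $q(\theta)\le q(\theta_2)$, then \eqref{eq:G} gives $\widetilde\rho_+(\theta)-\widetilde\rho_+(\theta_2)\ge\Ex(\theta)+2\delta$. If $q(\theta)>q(\theta_2)$, then \eqref{eq:slopes} gives
\begin{align*}
\widetilde\rho_+(\theta)-\widetilde\rho_+(\theta_2)
&\ge c_0\{(1+s)(\tau(\theta)-\tau_2)+q(\theta)-q(\theta_2)\}\\
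&\ge c_0\{\rho(\theta)-\rho(\theta_2)\}+3\delta\ \ge\ c_0\Ex(\theta)+2\delta .
\end{align*}
In either case, \eqref{eq:approx} yields $\rho_+(\theta)-\rho_+(\theta_2)\ge\delta$.

Suppose instead that $\tau(\theta)\le\tau_1-H/2$. Then $q(\theta)\ge q(\theta_1)$, since otherwise $\rho(\theta)\le\rho(\theta_1)-c_0H/2<\rho^*$. So \eqref{eq:G} gives $\widetilde\rho_-(\theta)-\widetilde\rho_-(\theta_1)\ge\Ex(\theta)+2\delta$, and \eqref{eq:approx} yields $\rho_-(\theta)-\rho_-(\theta_1)\ge\delta$.

The two laws of $Z^b$ differ only in the standard deviation $1\pm s$ of the coordinate along $\nu$. Hence $\mathrm{KL}(P_+^n\|P_-^n)\le C'ns^2$. For large $C$, Pinsker's inequality bounds the total variation distance by $1/2$. One of $P_\pm^n(\Ex_\pm(\widetilde\theta)\ge\delta)$ is therefore at least $1/4$. Both laws belong to $\mathcal B_n(P)$, since $\|b\|=s$.

\emph{The restriction on $W_Q$.} We claim that every $b$ retained above satisfies, for all $\theta\in K(u)$,
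\begin{equation}\label{eq:two}
|(\rho_b-\rho)(\theta)-(\rho_b-\rho)(\theta^*)|\le u/4,\qquad|\ip b{w(\theta)-w(\theta^*)}|\le W(u).
\end{equation}
In Case 1, both left sides are at most $400sW(u)$, by \eqref{eq:pert} and \eqref{eq:goodb}. In Case 2, the second is at most $sD(u)$. For the first, note that $\tau\Phi_\tau(\tau,q)$ is homogeneous of degree one and smooth away from the origin. It is therefore Lipschitz, and $G_\pm$ is $C's$-Lipschitz in $(\tau,q)$. Also $\|\Pi w\|\le2D(u)$ on $K(u)$. So \eqref{eq:q} and the first inequality of \eqref{eq:approx} bound the first left side by $C's(D(u)+u)$. In both cases, \eqref{eq:two} follows for large $C$ from $D(u)\le\sqrt{2\pi}\,W(u)$ and $W(u)\le\sqrt n\,u$.

By \eqref{eq:two}, $\rho_b(\theta)\ge\rho_b(\theta^*)+3u/4$ when $\Ex(\theta)=u$. By convexity, this holds for all $\theta\notin K(u)$. Thus $K_{P_b}(u/2)\subset K(u)$, and
\[
W_{P_b}(u/2)\le\E\max_{K(u)}\ip g{w_b(\theta)-w_b(\theta^*)}\le W(u)+W(u)\,\E|\ip g\nu|\le2W(u).\qedhere
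\]
\end{proof}

\section{Proofs for the explicit rates}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:l2}]
We have $c_0\sqrt{d_\epsilon}\le\E\|M^{-1/2}x\|\le\sqrt{d_\epsilon}$. The lower bound is Jensen's inequality applied to the absolute values of the coordinates in an eigenbasis of $\Sigma$. Proposition~\ref{prop:geo} places $K(\delta)$ between two ellipsoids, so
\[
c_0\sqrt{\frac{2\rho^*\delta\,d_\epsilon}{3\kappa}}\le W(\delta)\le\sqrt{5d_\epsilon\,\omega(\delta)} .
\]
Lemma~\ref{lem:eval} and Theorem~\ref{thm:upper} give the risk bound. The bounds on $\delta_m$ follow from $2c_0^2>1$ and from $\omega(\delta)\le3\rho^*\delta$ for $\delta\le\rho^*$. The lower bound on $\delta_m$ is strict and holds for every $m>0$.

An estimator using $n$ observations is also one using $m=n\vee d$ observations. Apply Theorem~\ref{thm:lower} with sample size $m$ and $\delta=\rho^*d_\epsilon/(3\kappa Cm)$. Every $Q\in\mathcal B_m(P)$ has $\tau_Q\ge\tau/2$, hence $\rho_Q^*\ge\rho^*/2$. So $\Ex_Q\ge\delta$ implies $R_Q-R_Q^*\ge\rho^*\delta$.
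\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
By \eqref{eq:slopes} and the assumption on $q$,
\[
\rho(\theta)-\rho(\theta_0)\ge c_0(\tau(\theta)-\sigma)-\tfrac12\|\theta-\theta_0\|_\Sigma\ge\tau(\theta)/4-\sigma .
\]
Thus $\tau\le4(\sigma+\delta)$ on $K(\delta)$. If $\delta\ge\sigma$, this gives $D(\delta)\le16\delta$. If $\delta<\sigma$, then $\nabla^2\tau\succeq\sigma^2\Sigma/\tau^3\succeq\Sigma/(512\sigma)$ on $K(\delta)$. For $\theta\in K(\delta)$, convexity and \eqref{eq:slopes} then give
\[
\rho^*\le\rho\Big(\frac{\theta+\theta^*}2\Big)\le\rho^*+\frac\delta2-\frac{c_0\|\theta-\theta^*\|_\Sigma^2}{4096\,\sigma}.
\]
In both cases $D(\delta)\le C(\sqrt{\sigma\delta}+\delta)$. By \eqref{eq:DW}, every positive $\delta\ge C\sigma(d+t)/n$ is admissible. Since $\sigma\le\rho^*$, Theorem~\ref{thm:upper} gives the first claim. If $\sigma=0$, let $\delta\downarrow0$. Then $\tau^*\le4\delta$ gives $\theta^*=\theta_0$, and the events that all minimizers lie in $K(\delta)$ decrease to the event in the second claim.
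\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linf}]
Let $\theta_S$ agree with $\theta$ on $S$ and vanish elsewhere. Independence gives $\tau(\theta)\ge\tau(\theta_S)$, while $q(\theta)=q(\theta_S)+\epsilon\|\theta_{S^c}\|_1$. By \eqref{eq:slopes}, $\Ex(\theta)\ge c_0\epsilon\|\theta_{S^c}\|_1$. So $\theta^*$ is supported on $S$, and $\|\theta_{S^c}\|_1\le\delta/(c_0\epsilon)$ on $K(\delta)$. Split $x^\top(\theta-\theta^*)$ over $S$ and $S^c$, and use $\E\|x\|_\infty\le\sqrt{2\log(2d)}$. This gives
\[
W(\delta)\le\sqrt{|S|}\,D(\delta)+\frac{\sqrt{2\log(2d)}}{c_0\epsilon}\,\delta .
\]
Apply Lemma~\ref{lem:eval} with $k=|S|$ and $k'=\pi\epsilon^{-2}\log(2d)$, and then Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
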